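\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\begin{document}

\begin{center}
\textbf{A sharp lower bound on the number of Intruders needed for stable mixed equilibria in the non-lethal Owner-Intruder game}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{keywords}: replicator dynamics, state based models, Owner-Intruder game, switching payoffs, zero-sum games, intransitive competition\bigskip

\noindent\textbf{Abstract:}\newline
In the state based Owner-Intruder model of Argasinski and Rudnicki, a contest can kill a player or change its role. We determine when role changes alone can maintain a polymorphic equilibrium. We allow any finite set of strategies and arbitrary takeover probabilities. All strategies share the same background vital rates, and the mortality $\Psi_O$ of Owners is at most the mortality $\Psi_I$ of Intruders. We prove that some non-lethal contest has an asymptotically stable polymorphic rest point if and only if the equilibrium number $Y^*$ of Intruders per nest site satisfies $Y^*(1-\Psi_I+\Psi_O)>1$. Thus none exists when Intruders are fewer than nest sites, which is the range to which the original model was restricted. Above the bound, any odd number of strategies can coexist. For balanced contests, in which the advantage of ownership is the same for all pairs of strategies, we find the exact stability threshold. This threshold also governs the global dynamics if the relevant zero-sum game has a unique optimal strategy, takeover probabilities are positive, vital rates do not exceed the maximal inspection rate, and either differences between strategies are small or nest sites are scarce.

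\section{Introduction}

Argasinski and Rudnicki (2019) extended the replicator dynamics by switching payoffs, which move individuals between states without producing births or deaths. Their main example is a Hawk-Dove contest for nest sites between Owners and homeless Intruders. Simulations of that example show stable mixtures of Hawk with Dove and of Hawk with Bourgeois. In both cases fights are lethal, and the model is developed for populations with fewer Intruders than nest sites. This leaves open how much polymorphism can be maintained by switching payoffs themselves. The question concerns every ritualized conflict in which the loser only loses the site.

The classical theory suggests that such conflicts cannot stabilize a mixture. A contest which only reallocates a site is a zero-sum game. The zero-sum replicator dynamics has a constant of motion around every interior rest point, so perturbations never die out (Akin and Losert 1984). Asymmetric contests have no mixed ESS (Selten 1980), and the bimatrix replicator dynamics has no asymptotically stable interior rest point (Hofbauer and Sigmund 1998).

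Several additional mechanisms are known to change this picture. They include pair formation and interaction times (Mylius 1999; Cressman and K\v{r}ivan 2019), preemption of space (Edwards and Schreiber 2010) and dormancy (Chac\'{o}n et al.\ 2026). Closest to our results are those of Laslier and Laslier (2017) and Grilli et al.\ (2017). They obtain convergence to the optimal strategy of a tournament when three competitors take part in each event, and show that two are not enough in their models.

Here all contests are pairwise and instantaneous, and strategies differ only in their chances of winning. We show that role dynamics can both damp and amplify the zero-sum oscillations, and that a single affine function determined by the vital rates separates the two effects. This gives a lower bound on the number of Intruders which holds for all non-lethal contests and cannot be improved (Theorem 2). For balanced contests, under a smallness condition, we also prove global convergence to the optimal strategy above the threshold and loss of diversity below it (Theorem 3).

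\section{Methods}

We use the nest site model of Argasinski and Rudnicki (2019, Section 5), with fight survival equal to one and with a general matrix of switching payoffs. There are $k$ heritable strategies. Let $x_i$ and $y_i$ be the numbers of Owners and Intruders with strategy $i$, divided by the number of nest sites. Put $X=\sum_i x_i\le 1$, $Y=\sum_i y_i$ and $N=X+Y$.

Owners give birth at rate $\Phi$, and their offspring are Intruders. The background mortalities are $\Psi_O$ and $\Psi_I$. Throughout the paper
\begin{equation}
0<\Psi_O\le\Psi_I,\qquad \Phi>\Psi_O(1+\Psi_I). \label{standing}
\end{equation}
The second inequality says that a small population grows.

An Intruder inspects random sites at rate $\tau=\min\{1,1/Y\}$. Both branches of this rate are specified in the original paper, which then works with $Y<1$. The Intruder settles if the site is free. Otherwise an Intruder with strategy $i$ displaces an Owner with strategy $j$ with probability $c_{ij}\in[0,1]$, and the loser leaves as an Intruder. We call the matrix $(c_{ij})$ a \textbf{contest}. With $r=\Phi-\Psi_O$, the dynamics is
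\begin{align}
\dot x_i&=\tau\Big[(1-X)y_i+y_i\sum_j c_{ij}x_j-x_i\sum_j c_{ji}y_j\Big]-\Psi_Ox_i, \label{x}\\
\dot x_i+\dot y_i&=rx_i-\Psi_Iy_i. \label{n}
\end{align}

We split the contest into two parts,
\[
A_{ij}=c_{ij}-c_{ji},\qquad S_{ij}=\tfrac12(c_{ij}+c_{ji}).
\]
The antisymmetric matrix $A$ is a zero-sum game which says who beats whom. Its \textbf{optimal strategies} are the probability vectors $g$ with $Ag\le0$. The symmetric matrix $S$ says how easily sites change hands. A contest is \textbf{balanced} if $S_{ij}$ has the same value $\ell$ for all $i\neq j$. It is \textbf{fair} if this value is $1/2$, so that ownership gives no advantage. The diagonal entries $c_{ii}$ cancel in (\ref{x}).

A rest point is \textbf{polymorphic} if at least two strategies are present. Stability always refers to the full system (\ref{x},\ref{n}), without separation of timescales.

\section{Results}

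\begin{center}
\begin{tabular}{|l|l|}
\hline
$g_i=(x_i+y_i)/N$ & frequency of strategy $i$\\ \hline
$q_i=x_i/(x_i+y_i)$ & fraction of Owners among its carriers\\ \hline
$u=Ag$ & payoffs in the zero-sum game\\ \hline
$\rho=r+\Psi_I$ & difference in growth rate between the roles\\ \hline
$f_i=\rho(q_i-X/N)$ & excess growth rate of strategy $i$\\ \hline
$X^*,Y^*,N^*,\tau^*$ & values at the demographic equilibrium\\ \hline
$q^*=X^*/N^*=\Psi_I/\rho$ & equilibrium fraction of Owners\\ \hline
$p=\tau^*(1-X^*)$ & rate of finding a free site\\ \hline
$m=\tau^*N^*$ & intensity of contests\\ \hline
$\theta=\frac12-q^*$, \ $\gamma=\rho q^*(1-q^*)$ & auxiliary constants\\ \hline
$\kappa_0=p+\Psi_O+\Psi_I$ & relaxation rate of roles without contests\\ \hline
\end{tabular}\smallskip

\textbf{Table 1. Notation}
\end{center}

\noindent\textbf{Plan of the paper:}\newline
- equations for strategy frequencies and role distributions (Section 3.1);\newline
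- stability of polymorphic rest points in an arbitrary contest (Sections 3.2--3.4), leading to the sharp bound (Section 3.5);\newline
- global dynamics of balanced contests (Section 4);\newline
- examples with the vital rates of the original simulations (Section 5).

\subsection{Switching and selection dynamics}

Contests cancel when (\ref{x}) is summed over $i$. Therefore $X$ and $Y$ obey a closed system which does not depend on the strategies. Its unique positive rest point is given by
\begin{equation}
\Psi_IY^*=rX^*,\qquad p=\tau^*(1-X^*)=\Psi_O\Psi_I/r, \label{demeq}
\end{equation}
and every nonzero solution converges to it exponentially (see Appendix 1). Denote by $\mathcal M$ the invariant set $\{X=X^*,\ Y=Y^*\}$.

Equation (\ref{n}) gives the selection dynamics
\begin{equation}
\dot g_i=g_if_i,\qquad\text{so that}\qquad \sum_ig_if_i=0,\qquad \dot u_i=\sum_jA_{ij}g_jf_j. \label{g}
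\end{equation}
On $\mathcal M$ the switching dynamics is
\[
\dot q_i=p(1-q_i)-\Psi_Oq_i-q_if_i+m\sum_jg_j\big[c_{ij}(1-q_i)q_j-c_{ji}q_i(1-q_j)\big].
\]
The bracket equals $S_{ij}(q_j-q_i)+\frac12A_{ij}(q_i+q_j-2q_iq_j)$. We substitute $q_i=q^*+f_i/\rho$ and use $p(1-q^*)=\Psi_Oq^*$. This leads to
\begin{equation}
\dot f_i=-f_i^2-\kappa_0f_i+m\sum_jS_{ij}g_j(f_j-f_i)+m(\gamma+\theta f_i)u_i+m\Big(\theta-\frac{f_i}{\rho}\Big)\dot u_i. \label{f}
\end{equation}
Along a solution outside $\mathcal M$, equation (\ref{g}) is still exact. Equation (\ref{f}) then holds up to an exponentially decaying error, because $X$, $N$ and $\tau$ converge exponentially and the other variables are bounded.

Stability will be decided by the affine function
\begin{equation}
\Gamma(\ell)=\tau^*\big[\ell Y^*+(1-\ell)X^*-1\big]-(\Psi_I-\Psi_O),\qquad 0\le\ell\le1. \label{Gamma}
\end{equation}
Note that $\Gamma(0)<0$. From (\ref{demeq}) we have $2\theta m=\tau^*(Y^*-X^*)$ and $2(\theta\kappa_0-\gamma)=\Psi_O-\Psi_I-p$. Hence
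\begin{equation}
\Gamma(\ell)=2(\theta\kappa-\gamma),\qquad\text{where }\kappa=\kappa_0+m\ell. \label{Gamma2}
\end{equation}

\subsection{Linearization at a polymorphic rest point}

By (\ref{g}) and (\ref{f}), the nonzero rest points are the states $x=X^*g$, $y=Y^*g$ for which $u_i=0$ on the support $I$ of $g$. Fix one with $|I|\ge2$. Let $\ell_-$ and $\ell_+$ be the smallest and the largest value of $S_{ij}$ over distinct $i,j\in I$.

The linearization is block triangular. Its blocks describe the totals $(X,Y)$, each absent strategy, and the perturbations within $\mathcal M$ of the strategies in $I$. The block of an absent strategy $i$, in the variables $(x_i,y_i)$, is
\[
\begin{pmatrix}-\Psi_O-\beta_i&\alpha_i\\ \Phi+\beta_i&-\Psi_I-\alpha_i\end{pmatrix},\qquad
\begin{aligned}\alpha_i&=p+\tau^*X^*\textstyle\sum_jc_{ij}g_j,\\ \beta_i&=\tau^*Y^*\textstyle\sum_jc_{ji}g_j.\end{aligned}
\]
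It has negative trace and determinant $-\tau^*rX^*u_i$. Thus the strategy declines if $u_i<0$ and invades if $u_i>0$.

For the last block, write the perturbation of $g_i$ as $g_i\xi_i$. Both $\xi$ and the perturbation of $f$ belong to
\[
\mathcal E=\Big\{\xi\in\mathbb C^I:\sum_ig_i\xi_i=0\Big\},\qquad\text{with }\langle\xi,\zeta\rangle=\sum_ig_i\xi_i\bar\zeta_i.
\]
Define
\[
(M\xi)_i=\sum_jA_{ij}g_j\xi_j,\qquad (L\xi)_i=\sum_jS_{ij}g_j(\xi_i-\xi_j).
\]
The operator $M$ is skew-adjoint and $L$ is self-adjoint. Both vanish on constant vectors, so both preserve $\mathcal E$. For $\xi\in\mathcal E$ we have
\begin{equation}
\langle L\xi,\xi\rangle=\tfrac12\sum_{i,j}S_{ij}g_ig_j|\xi_i-\xi_j|^2,\qquad
\|\xi\|^2=\tfrac12\sum_{i,j}g_ig_j|\xi_i-\xi_j|^2. \label{forms}
\end{equation}
The linearization of (\ref{g},\ref{f}) is the operator
\begin{equation}
\mathcal J(\xi,f)=\big(f,\ m\gamma M\xi-(\kappa_0+mL-m\theta M)f\big) \label{J}
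\end{equation}
on $\mathcal E\times\mathcal E$. We need two facts about its spectrum.\medskip

\noindent\textbf{The zero eigenvalue.} The kernel of $\mathcal J$ consists of the pairs $(\xi,0)$ with $M\xi=0$. Suppose that such a pair lies in the range of $\mathcal J$. Then $m\gamma M\zeta=(\kappa_0+mL)\xi$ for some $\zeta$. The inner product with $\xi$ gives $0=\kappa_0\|\xi\|^2+m\langle L\xi,\xi\rangle$, so $\xi=0$. Therefore zero is semisimple, with multiplicity $\dim\ker(M|_{\mathcal E})$.\medskip

\noindent\textbf{Nonzero eigenvalues.} Let $\lambda\ne0$ have the eigenvector $(\xi,\lambda\xi)$ with $\|\xi\|=1$. Put $\ell=\langle L\xi,\xi\rangle$ and $\kappa=\kappa_0+m\ell$. By (\ref{forms}), $\ell\in[\ell_-,\ell_+]$. The inner product of the eigenvalue equation with $\xi$ is
\begin{equation}
\lambda(\lambda+\kappa)=m\langle M\xi,\xi\rangle(\gamma+\theta\lambda). \label{quad}
\end{equation}
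The number $\langle M\xi,\xi\rangle$ is purely imaginary. We can therefore eliminate it by multiplying (\ref{quad}) by $\gamma+\theta\bar\lambda$ and taking real parts. In view of (\ref{Gamma2}), the result is
\begin{equation}
2\operatorname{Re}\lambda\,\big[\gamma\kappa+2\gamma\operatorname{Re}\lambda+\theta|\lambda|^2\big]=-\Gamma(\ell)\,|\lambda|^2. \label{key}
\end{equation}
The game $A$ has disappeared from this identity. This is why one bound can hold for all contests.

\subsection{Case of few Intruders}

Assume that $A_{ij}\neq0$ for some $i,j\in I$, and that $\Gamma(\ell_+)<0$ or $\Gamma(1)\le0$. We show that $\mathcal J$ has an eigenvalue with positive real part.

For $z\in[0,1]$, let $\mathcal J_z$ be (\ref{J}) with $(L,M)$ replaced by $(zL,zM)$. For $z>0$ both facts above apply, with $z\ell$ in place of $\ell$. In particular, zero has the constant multiplicity $\dim\ker(M|_{\mathcal E})$, which is smaller than $\dim\mathcal E$. At $z=0$ its multiplicity is $\dim\mathcal E$. Hence for small $z>0$ there is a nonzero eigenvalue close to zero. For this eigenvalue the bracket in (\ref{key}) is positive and $\Gamma(z\ell)<0$, so its real part is positive.

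It remains to check that no eigenvalue reaches the imaginary axis as $z$ increases to $1$. None can reach zero, since the multiplicity of zero is constant. By (\ref{key}), a nonzero imaginary eigenvalue requires $\Gamma(z\ell)=0$. Since $\Gamma$ is affine and $\Gamma(0)<0$, our assumption allows this only for $z=\ell=1$. In that case (\ref{forms}) gives $\xi_i=\xi_j$ whenever $S_{ij}<1$, and thus whenever $A_{ij}\neq0$. Then $(M\xi)_i=\xi_iu_i=0$, and (\ref{quad}) gives $\lambda=-\kappa$, a contradiction.

Consequently $\mathcal J=\mathcal J_1$ has an eigenvalue with positive real part. The rest point is unstable already within $\mathcal M$, where the system is smooth.

\subsection{Case of many Intruders}

Assume now that $\Gamma(\ell_-)>0$ and that $u_i<0$ for all $i\notin I$. Then $\Gamma$ is increasing, so $\theta>0$ and $\Gamma>0$ on $[\ell_-,\ell_+]$. If $\lambda\neq0$ and $\operatorname{Re}\lambda\geq0$, the left side of (\ref{key}) is nonnegative and the right side is negative. Thus all nonzero eigenvalues of $\mathcal J$ have negative real parts.

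The blocks of absent strategies are stable too. Moreover, (\ref{Gamma}) implies $Y^*>1$. Hence the full system is smooth near the rest point, and the block of the totals has eigenvalues $-1-\Psi_O$ and $-\Psi_I$.

For small real $\xi\in\ker(M|_{\mathcal E})$, the frequencies $g_i(1+\xi_i)$ give a manifold of rest points. We apply the following principle (Pr\"{u}ss et al.\ 2009). Suppose that a rest point of a $C^1$ system lies on a $C^1$ manifold of rest points whose tangent space is the kernel of the Jacobian, that zero is semisimple, and that all other eigenvalues have negative real parts. Then the point is Lyapunov stable, and every nearby solution converges to a point of the manifold. All these conditions have been checked.

The points of this manifold near $g$ are optimal strategies. If the optimal strategy is unique, the manifold is therefore a single point.

\subsection{Obtained bound}

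The last two subsections prove the following criterion.

\begin{theorem}
Assume (\ref{standing}), and consider a polymorphic rest point of any contest, with frequencies $g$ and support $I$.

(a) If $A$ does not vanish on $I\times I$, and $\Gamma(\ell_+)<0$ or $\Gamma(1)\le0$, then the rest point is unstable.

(b) If $\Gamma(\ell_-)>0$ and $(Ag)_i<0$ for all $i\notin I$, then it is Lyapunov stable, and every nearby solution converges to a rest point with support $I$. If also $g$ is the only optimal strategy of $A$, it is asymptotically stable.
\end{theorem}

Optimizing over all contests gives the main result.

\begin{theorem}
Assume (\ref{standing}). A contest with an asymptotically stable polymorphic rest point exists if and only if
\begin{equation}
Y^*(1-\Psi_I+\Psi_O)>1. \label{bound}
\end{equation}
In particular, none exists if $Y^*\le1$. If (\ref{bound}) holds, then for every odd $k\geq3$ some contest has an asymptotically stable rest point with $k$ strategies present.
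\end{theorem}

\noindent\textbf{Proof.} We have $\Gamma(1)=\tau^*(Y^*-1)-(\Psi_I-\Psi_O)$, so (\ref{bound}) is equivalent to $\Gamma(1)>0$.

Suppose that $\Gamma(1)\le0$. By Theorem 1(a), a polymorphic rest point is unstable unless $A$ vanishes on its support. In the latter case all frequency vectors with that support give rest points, so none of them is asymptotically stable.

Suppose that $\Gamma(1)>0$. Choose $\ell<1$ with $\Gamma(\ell)>0$, and $0<a\le2\min\{\ell,1-\ell\}$. Put $A_{i,i+1}=-A_{i+1,i}=a$, with indices modulo $k$ and all other entries zero. Let $c_{ij}=\ell+A_{ij}/2$. The inequality $Ag\le0$ means that $g_{i+1}\le g_{i-1}$ for all $i$. For odd $k$ only the uniform distribution satisfies it, and Theorem 1(b) applies. $\square$\medskip

For $Y^*>1$ we have $X^*=1/(1+\Psi_O)$, so in terms of vital rates (\ref{bound}) reads
\[
(\Phi-\Psi_O)(1-\Psi_I+\Psi_O)>\Psi_I(1+\Psi_O).
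\]

\section{Special case: balanced contests}

In a balanced contest $\ell_-=\ell_+=\ell$, so the two parts of Theorem 1 meet at $\Gamma(\ell)=0$. This threshold depends neither on the number of strategies nor on the pattern or strength of dominance between them. For fair contests the condition $\Gamma(1/2)>0$ is
\begin{equation}
N^*>2+2(\Psi_I-\Psi_O)Y^*. \label{fair}
\end{equation}
With equal mortalities in both roles, stability changes at exactly two individuals per nest site.

The function $\Gamma$ also has a nonlinear meaning. Put $D(u)=\kappa-m\theta u$. For a balanced contest (\ref{f}) becomes
\begin{equation}
\dot f_i=-f_i^2-D(u_i)f_i+m\gamma u_i+m(\theta-f_i/\rho)\dot u_i. \label{fbal}
\end{equation}
If a strategy received a constant payoff $u$, its growth rate would settle at the \textbf{static fitness}
\[
\varphi(u)=\tfrac12\big(J(u)-D(u)\big),\qquad J(u)=\sqrt{D(u)^2+4m\gamma u}.
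\]
Differentiation and (\ref{Gamma2}) give
\begin{equation}
\varphi(0)=0,\qquad\varphi'(0)=\frac{m\gamma}{\kappa},\qquad\varphi''(u)=\frac{m^2\gamma\,\Gamma(\ell)}{J(u)^3}. \label{convex}
\end{equation}
Thus static fitness is a convex function of the payoff above the threshold and a concave one below it. The importance of such convexity for selection dynamics was shown by Hofbauer and Weibull (1996). In our model the payoffs change, and the actual growth rates differ from the static ones. Controlling this difference gives a global result.

Let $a=\max_{i,j}|A_{ij}|>0$ and $\Gamma=\Gamma(\ell)\neq0$. Suppose that the game $\operatorname{sgn}(\Gamma)A$ has a unique optimal strategy $g^*$, and put
\[
\sigma=\min_i\big(g_i^*+|(Ag^*)_i|/a\big).
\]
Every antisymmetric matrix $B$ has an optimal strategy $g$ with $g-Bg>0$ in all coordinates (Tucker 1956), so $\sigma>0$. Uniqueness holds, for example, if $|A_{ij}|=a$ for all $i\ne j$ (Laffond et al.\ 1993).

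\begin{theorem}
For every $\delta>0$ there is $\eta>0$ with the following property. Consider a balanced contest as above. Assume (\ref{standing}), $\Phi\le1$, $\Psi_I\le1$, $m\min_{i\ne j}c_{ij}\ge\delta$, and
\begin{equation}
a^2q^*(1-q^*)\le\eta\,\sigma\,|\Gamma|. \label{small}
\end{equation}
Take any solution in which all strategies are initially present.

(a) If $\Gamma>0$, it converges to the rest point $(X^*g^*,Y^*g^*)$.

(b) If $\Gamma<0$, then $\min_ig_i(t)\to0$, unless $g^*$ has full support and the solution converges to the unstable rest point $(X^*g^*,Y^*g^*)$. For $Y^*\neq1$ the exceptional initial states form a set of measure zero.
\end{theorem}

The proof is in Appendix 2. Condition (\ref{small}) covers two different situations.\medskip

\noindent\textbf{Small differences between strategies.} Fix the vital rates and $\ell\in(0,1)$ with $\Gamma(\ell)\ne0$, and multiply $A$ by a small positive factor. Then $g^*$, $\sigma$ and $\Gamma$ do not change, while $a\to0$. Thus the theorem applies on either side of the threshold, however close to it the vital rates are.\medskip

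\noindent\textbf{Scarce nest sites.} Fix $\Phi\le1$ and any balanced contest with positive entries and a unique optimal strategy. As $\Psi_I\to0$, with $\Psi_O\le\Psi_I$, we have $m\to1$, $\Gamma\to\ell$ and $q^*\to0$. Thus the optimal strategy attracts all interior solutions whenever individuals live long enough. The differences between strategies need not be small.

\section{Example: ritualized contests}

Argasinski and Rudnicki (2019) simulated their model with $\Psi_O=0.01$, $\Psi_I=0.2$ and two values of fertility. We keep these rates and remove deaths from the contests.

For $\Phi=0.05$ we get $X^*=0.95$ and $Y^*=0.19$. With lethal fights, their simulations show a stable mixture of Hawks and Doves. By Theorem 2, no non-lethal contest has an asymptotically stable polymorphic rest point at these rates.

For $\Phi=0.8$ we get $Y^*\approx3.91$ and
\[
\Gamma(\ell)=(0.59\,\ell-0.1521)/0.79,
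\]
which is positive for $\ell\ge0.26$. The mixed equilibrium of every fair rock-paper-scissors contest is now asymptotically stable, including the contest with deterministic outcomes.

Theorem 1 also applies when a strategy is a pair of actions, one for each role, as for Bourgeois and Anti-Bourgeois. Suppose that the Owner guards one of two entrances and the Intruder tries one of them. Let the takeover probability be $0.4$ at the guarded entrance and $0.6$ at the other. There are four strategies, and the interior rest points are those at which both roles use each entrance with frequency $1/2$. They form a segment, and $0.4\le\ell_-\le\ell_+\le0.6$. For $\Phi=0.05$ all these points are unstable. For $\Phi=0.8$ all are Lyapunov stable, and after a small perturbation the action frequencies return to $1/2$ in both roles. In the classical bimatrix model they would oscillate forever. This is dynamic stability of a polymorphism, so it does not contradict Selten's theorem on ESS.

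\section{Discussion}

Switching payoffs alone can maintain arbitrarily rich polymorphic equilibria, but only in crowded populations. The restriction $Y<1$, which was made in the original model for simplicity, excludes all of them. Within that range, and with common background vital rates, an asymptotically stable mixture requires contests with demographic consequences.

The mechanism can be read from the compositions of the two roles. On $\mathcal M$ we have
\[
\frac{x_i}{X^*}=g_i+\frac{\dot g_i}{\Psi_I},\qquad \frac{y_i}{Y^*}=g_i-\frac{\dot g_i}{r}.
\]
Owners resemble the future population and Intruders resemble the past one. When most individuals are Intruders, the first effect is stronger, and it produces the positive coefficient $m\theta$ of $\dot u_i$ in (\ref{f}). Terms of this kind are known to stabilize learning in games, where they are introduced as anticipation by the players (Shamma and Arslan 2005). Here the term results from demography, and it competes with the delay caused by slow changes of roles. In a balanced contest the mean tenure of a site at a rest point is $T_O=1/(\Psi_O+\tau^*\ell Y^*)$, and $\Gamma(\ell)>0$ is equivalent to
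\[
\frac{X^*}{Y^*}+\Psi_IT_O<1.
\]
This form of the criterion can be evaluated without knowing the strategies.

Theorem 2 concerns rest points. Theorem 3 also excludes coexistence on cycles or other interior attractors below the threshold, but only for balanced contests satisfying its assumptions. We do not know whether other non-lethal contests can maintain oscillating coexistence when Intruders are fewer than nest sites.

\subsection*{References}

\noindent Akin E, Losert V (1984) Evolutionary dynamics of zero-sum games. J Math Biol 20, 231--258.\newline
Argasinski K, Rudnicki R (2019) Replicator dynamics for the game theoretic selection models based on state. arXiv:1912.00522.\newline
Chac\'{o}n J, Gonz\'{a}lez-Casanova A, Nu\~{n}ez I, Pe\~{n}a-Miller R, P\'{e}rez JL, Yang J (2026) Dormancy stabilizes non-transitive competitive dynamics. arXiv:2608.17179.\newline
Cressman R, K\v{r}ivan V (2019) Bimatrix games that include interaction times alter the evolutionary outcome: the Owner--Intruder game. J Theor Biol 460, 262--273.\newline
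Edwards KF, Schreiber SJ (2010) Preemption of space can lead to intransitive coexistence of competitors. Oikos 119, 1201--1209.\newline
Grilli J, Barab\'{a}s G, Michalska-Smith MJ, Allesina S (2017) Higher-order interactions stabilize dynamics in competitive network models. Nature 548, 210--213.\newline
Hofbauer J, Sigmund K (1998) Evolutionary Games and Population Dynamics. Cambridge University Press.\newline
Hofbauer J, Weibull JW (1996) Evolutionary selection against dominated strategies. J Econ Theory 71, 558--573.\newline
Laffond G, Laslier JF, Le Breton M (1993) The bipartisan set of a tournament game. Games Econ Behav 5, 182--201.\newline
Laslier B, Laslier JF (2017) Reinforcement learning from comparisons: three alternatives are enough, two are not. Ann Appl Probab 27, 2907--2925.\newline
Mylius SD (1999) What pair formation can do to the battle of the sexes: towards more realistic game dynamics. J Theor Biol 197, 469--485.\newline
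Pr\"{u}ss J, Simonett G, Zacher R (2009) On convergence of solutions to equilibria for quasilinear parabolic problems. J Differential Equations 246, 3902--3931.\newline
Selten R (1980) A note on evolutionarily stable strategies in asymmetric animal conflicts. J Theor Biol 84, 93--101.\newline
Shamma JS, Arslan G (2005) Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. IEEE Trans Automat Control 50, 312--327.\newline
Tucker AW (1956) Dual systems of homogeneous linear relations. In: Linear Inequalities and Related Systems. Princeton University Press, 3--18.

\section*{Appendix 1 Convergence of the totals}

With $h(Y)=\min\{Y,1\}$, the totals satisfy
\[
\dot X=(1-X)h(Y)-\Psi_OX,\qquad\dot N=\rho X-\Psi_IN.
\]
Positive rest points solve (\ref{demeq}). On the line $\Psi_IY=rX$, the product $\tau(1-X)$ decreases strictly from $1$ to $0$ as $X$ goes from $0$ to $1$. By (\ref{standing}), $0<\Psi_O\Psi_I/r<1$, so there is exactly one solution.

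The function $h$ is concave and nondecreasing, with $h(0)=0$. Hence
\[
(1-X^*)\big(h(Y)-h(Y^*)\big)=b\,(Y-Y^*),\qquad 0\le b\le p=\Psi_OX^*/Y^*,
\]
where $b$ depends on $Y$. The variables $\xi=X/X^*-1$ and $\zeta=N/N^*-1$ then satisfy
\[
\dot\xi=-b_0\xi+b_1(\zeta-\xi),\qquad\dot\zeta=\Psi_I(\xi-\zeta).
\]
Here $b_0=h(Y)+\Psi_O-bY^*/X^*\ge h(Y)$, and $b_1=bN^*/X^*$ is nonnegative and bounded.

It follows that $\min\{\xi,\zeta,0\}$ is nondecreasing. A nonzero solution has $X,N>0$ for $t>0$, so $X$ stays away from zero for $t\geq 1$. Since $\dot Y\ge\Phi X-(1+\Psi_I)Y$, eventually $b_0\ge h_0$ for some $h_0>0$.

Consider $W=\max\{(1+\epsilon)|\xi|,|\zeta|\}$, where $\epsilon>0$ satisfies $\epsilon\sup b_1\le h_0/2$. When the first term attains the maximum, it decreases at relative rate at least $h_0/2$. When the second does, it decreases at relative rate at least $\Psi_I\epsilon/(1+\epsilon)$. Thus $W$ decays exponentially.

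\section*{Appendix 2 Proof of Theorem 3}

We estimate the classical function $\sum_ig_i^*\log g_i$ (Akin and Losert 1984). Below, $C$ and $C_1$ are positive constants depending only on $\delta$, and $C$ may change from line to line. The symbol $O(1)$ denotes a quantity bounded in $T$, which may depend on all parameters and on the solution.

We write the calculation on $\mathcal M$. Outside $\mathcal M$, the differential relations and the bounds involving $f_i$ hold up to exponentially decaying errors, by Section 3.1. After integration these errors contribute only $O(1)$.\medskip

\noindent\textbf{Bounds on the coefficients.} The assumptions give $\delta\le m\le2$, $\rho\le2$, $a\le1$, $\sigma\le1$, $\kappa\le C$ and $|\Gamma|\le C$. Since $0\le q_i\le1$, we have
\[
f_i\ge-\Psi_I,\qquad|\theta-f_i/\rho|=|\tfrac12-q_i|\le\tfrac12.
\]
Also $\kappa-ma/2=\kappa_0+m\min_{i\ne j}c_{ij}\ge\Psi_I+\delta$. Therefore $D(u)\ge\Psi_I+\delta$ for $|u|\le a$, and
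\[
R_i:=D(u_i)+\frac m\rho\dot u_i=\kappa+m\sum_jA_{ij}g_j\big(q_j-\tfrac12\big)\ge\Psi_I+\delta.
\]
Condition (\ref{small}) implies $(a\gamma)^2\le C\eta$. We take $\eta$ so small that $16a\gamma\le\delta^2$. Then on $[-a,a]$
\[
\frac\delta2\le J\le C,\qquad|\varphi|=\frac{2m\gamma|u|}{J+D}\le\frac\delta4,\qquad|J'|+|\varphi'|\le C.
\]

\noindent\textbf{Speed of change of payoffs.} Put $V=\sum_ig_if_i^2$ and $U=\sum_ig_iu_i^2$. Equation (\ref{fbal}) can be written as $\dot f_i=-f_i^2-R_if_i+m\gamma u_i+m\theta\dot u_i$. Hence
\[
\dot V=-\sum_ig_if_i^2(f_i+2R_i)+2m\gamma\sum_ig_if_iu_i+2m\theta\,\dot g^{\top}A\dot g.
\]
The last term vanishes by antisymmetry, and $f_i+2R_i\ge2\delta$. Thus
\begin{equation}
\dot V\le-2\delta V+2m\gamma\sqrt{VU}\le-\delta V+C\gamma^2U. \label{V}
\end{equation}
By (\ref{g}) and the Cauchy--Schwarz inequality, $\dot u_i^2\le a^2V$. Integration of (\ref{V}) gives
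\begin{equation}
\int_0^T\dot u_i^2\,dt\le O(1)+Ca^2\gamma^2\int_0^TU\,dt. \label{udot}
\end{equation}

\noindent\textbf{Deviation from static fitness.} Put $e_i=f_i-\varphi(u_i)$, and evaluate $D$, $J$ and $\varphi$ at $u_i$. We have $\varphi^2+D\varphi=m\gamma u_i$ and $J=2\varphi+D$. Therefore
\begin{equation}
\dot e_i=-e_i(e_i+J)+\big[m(\theta-f_i/\rho)-\varphi'\big]\dot u_i. \label{e}
\end{equation}
Here $e_i+J=f_i+\varphi+D\ge\delta/2$, and the bracket is bounded by $C$. Hence $\frac{d}{dt}e_i^2\le-\frac\delta2e_i^2+C\dot u_i^2$. It follows that (\ref{udot}) also holds with $e_i^2$ in place of $\dot u_i^2$.

Next we remove the terms of first order in $e_i$ and $\dot u_i$ from the growth rate. Let $G$ be an antiderivative of $[m(\theta-\varphi/\rho)-\varphi']/J$ on $[-a,a]$. From (\ref{g}) and (\ref{e}),
\[
\frac d{dt}\Big[\log g_i+\frac{e_i}{J}-G(u_i)\Big]=\varphi(u_i)-\frac{e_i^2}{J}-\Big(\frac m{\rho J}+\frac{J'}{J^2}\Big)e_i\dot u_i.
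\]
The terms added to $\log g_i$ are bounded in time. The last two terms on the right are at most $C(e_i^2+\dot u_i^2)/\rho$ in absolute value. By (\ref{small}), $a^2\gamma^2/\rho=\gamma a^2q^*(1-q^*)\le\eta\sigma\gamma|\Gamma|$. We obtain
\begin{equation}
\Big|\log g_i(T)-\int_0^T\varphi(u_i)\,dt\Big|\le O(1)+C\eta\sigma\gamma|\Gamma|\int_0^TU\,dt. \label{static}
\end{equation}

\noindent\textbf{Selection.} Define
\[
P=\sum_jg_j|(Ag^*)_j|,\qquad Q=\sum_ig_i^*u_i^2.
\]
Since $\operatorname{sgn}(\Gamma)Ag^*\le0$, antisymmetry gives $\operatorname{sgn}(\Gamma)\sum_ig_i^*u_i=P$. By the definition of $\sigma$,
\[
\sigma U\le\sum_ig_iu_i^2\big(g_i^*+|(Ag^*)_i|/a\big)\le Q+P.
\]
Taylor's formula and (\ref{convex}) give
\[
\operatorname{sgn}(\Gamma)\sum_ig_i^*\varphi(u_i)\ge\frac{m\gamma}\kappa P+\frac{m^2\gamma|\Gamma|}{2\max J^3}\,Q\ge\frac{\gamma|\Gamma|}{C_1}(P+Q).
\]
Now average (\ref{static}) with the weights $g_i^*$, and decrease $\eta$ so that $C\eta\le1/(2C_1)$. The result is
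\begin{equation}
\operatorname{sgn}(\Gamma)\sum_ig_i^*\log g_i(T)\ge\frac{\gamma|\Gamma|}{2C_1}\int_0^T(P+Q)\,dt-O(1). \label{final}
\end{equation}

Suppose first that $\int_0^\infty(P+Q)\,dt<\infty$. The integrand is Lipschitz in time, so it tends to zero. Let $\hat g$ be a limit point of $g(t)$. From $P=0$ and $\sigma>0$, its support is contained in that of $g^*$. From $Q=0$, the vector $A\hat g$ vanishes on the support of $g^*$. Outside that support $\operatorname{sgn}(\Gamma)Ag^*$ is strictly negative. Hence $g^*+\epsilon(\hat g-g^*)$ is optimal for $\operatorname{sgn}(\Gamma)A$ when $\epsilon>0$ is small, and uniqueness gives $\hat g=g^*$. Moreover $U\to0$, so $V\to0$ by (\ref{V}), and $q_i\to q^*$ whenever $g_i^*>0$. The solution converges to $(X^*g^*,Y^*g^*)$.

If $\Gamma>0$, the left side of (\ref{final}) is nonpositive, so the integral is finite. This proves (a).

If $\Gamma<0$ and the integral is infinite, then $\sum_ig_i^*\log g_i\to-\infty$, so $\min_ig_i\to0$. If it is finite, then $g\to g^*$, which again gives $\min_ig_i\to0$ unless $g^*$ has full support. In the remaining case the rest point has an eigenvalue with positive real part, by Section 3.3. For $Y^*\ne1$ the system is smooth near this point, so every solution converging to it eventually lies in a local centre-stable manifold of positive codimension. The vector field is locally Lipschitz, so preimages of this manifold under the flow at integer times have measure zero. Their union contains all exceptional initial states. This proves (b). $\square$

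\end{document}
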